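# Reusing the Pilot in Cross-Validation: Failure of the Adaptive LASSO and a Sharp Tolerance for the Log Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two-stage penalized estimators are often tuned by computing the pilot once, from all observations, and cross-validating only the second stage. We study this practice in Gaussian linear models with a fixed sparse signal, a fixed number $K$ of folds, and dimension $p\to\infty$ at most polynomial in $n$. With independent predictors and the marginal pilot, the adaptive LASSO fails for every $K$ and every weight exponent $\gamma>0$. If $p=O(n)$, it selects a positive fraction of the irrelevant variables and has squared error at least of order $p/n$. If $p/n\to\infty$, its training error vanishes and it converges to $(1-r)\beta^*$ for an explicit $r\in(0,1)$. Global minimizers of two-stage log-penalized least squares (L-PASSO) behave differently. Let the weights be arbitrary functions of all the data, between $n^{-1/2-\rho\chi}$ and $n^{-1/2-\chi}$ for irrelevant variables ($\chi>0$) and at least $\exp(-n^{1/3})$ for relevant ones. If $\rho<1+1/\{4(K-1)\}$, cross-validation recovers the support exactly. This holds for well-conditioned correlated designs under a cap on the size of the fold models, and without a cap for independent predictors with $p=o(n)$. In the latter setting the constant is sharp, and a least-squares pilot with a floor on the weights gives exact recovery if and only if $\gamma>1$.

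## 1. Introduction

The adaptive LASSO (Zou, 2006) owes its oracle property to weights taken from a pilot estimator $\tilde\beta$. Ghosh, Gupta and Ghosh (2026) place such weights inside the logarithmic penalty of Candès, Wakin and Boyd (2008), and call the result two-stage L-PASSO. The two estimators minimize $(2n)^{-1}\|y-X\beta\|^2+\zeta P(\beta)$ with, respectively,

$$P(\beta)=\sum_j\frac{|\beta_j|}{\tau_j}\qquad\text{and}\qquad P(\beta)=\sum_j\log\Big(1+\frac{|\beta_j|}{\tau_j}\Big).\tag{1}$$

The usual weights, with an optional floor $\phi\ge0$, are

$$\tau_j=(|\tilde\beta_j|+\phi n^{-1/2})^\gamma .\tag{2}$$

Ghosh, Gupta and Ghosh prove that L-PASSO survives much smaller weights on relevant variables than the adaptive LASSO does. They justify a data-driven $\zeta$ in fixed dimension and leave high-dimensional tuning open.

Tuning exposes a second dependence on the pilot. It is common to compute the weights once and pass them to a cross-validation routine as fixed numbers. Each held-out fold has then influenced the fit that it is meant to assess. Ballout, Etievant and Viallon (2023) documented this practice and showed by simulation that it can perform poorly. We show that the damage depends on the shape of the penalty.

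The mechanism is as follows. An irrelevant variable that enters a fold fit tends to have a large pilot value, so its held-out correlation with the noise tends to share the sign of its training correlation. Under an $\ell_1$ penalty it enters with a small coefficient. Its cost is quadratic in that coefficient and its spurious benefit is linear, so cross-validation rewards it. Under a sufficiently concave log penalty it enters at full size, and the leak must be large to pay for it.

**Contributions.** The model is that of Assumption 2.2. Items 1, 2 and 4 concern independent predictors.

1. *Overfitting (Section 3).* The adaptive LASSO selects a positive fraction of the irrelevant variables, with the marginal pilot if $p=O(n)$ and with the least-squares pilot if $p=o(n)$. With a LASSO pilot that has polynomially many false positives, but polynomially fewer than $n$, and no floor, it keeps almost all of them.
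2. *Convergence to the wrong limit (Section 4).* With the marginal pilot and $p/n\to\infty$, we find the exact limit of the estimator. Together with item 1, this shows that it is inconsistent whenever $\liminf p/n>0$.
3. *Tolerance (Section 5).* L-PASSO is selection consistent and $\sqrt n$-consistent for arbitrary data-dependent weights whose irrelevant entries lie in a polynomially wide window. A cap on the fold models is assumed unless the predictors are independent and $p=o(n)$.
4. *Sharpness (Section 5).* For $p=o(n)$, the critical width of the window is $1+1/\{4(K-1)\}$. For the least-squares pilot with a floor, the critical exponent is $\gamma=1$.

**Relation to cross-validation theory.** In fixed dimension, selection by cross-validation requires the validation fraction to tend to one (Shao, 1993). Yang (2007) showed that this can be unnecessary when a competing procedure converges more slowly than the parametric rate. Meinshausen (2007) conjectured consistency for the cross-validated relaxed LASSO, and Feng and Yu (2019) proved a restricted form of consistency with a vanishing training fraction. Chetverikov, Liao and Chernozhukov (2021) obtained nearly optimal rates for the cross-validated LASSO. These results do not treat penalty weights that depend on the held-out responses.

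**Closely related work.** Ambroise and McLachlan (2002) exhibited the bias caused by screening before cross-validating, and Moscovich and Rosset (2022) analyzed unsupervised preprocessing. Ballout, Etievant and Viallon (2023) recommend recomputing the pilot within each fold. We know of no earlier limit theory for the estimator selected when this is not done. Huang, Ma and Zhang (2008) justified the marginal pilot for deterministic tuning. Section 4 is related to the analysis of unweighted $\ell_1$ interpolation by Wang, Donhauser and Yang (2022). Section 5 uses a form of the noise barrier of Bellec (2018), and an entropy budget similar in spirit to the information bounds of Russo and Zou (2016).

**General Notation.** We write $y=X\beta^*+\varepsilon$, $S=\operatorname{supp}(\beta^*)$, $s=|S|$ and $N=S^c$. The norm $\|\cdot\|$ is Euclidean, and $\|u\|_G^2=u^\top Gu$. The marginal pilot is $X^\top y/n$. A zero weight forces a zero coefficient. Positive constants $c,C$ may change between lines. In proofs, bounds hold with probability tending to one, and $o(\cdot)$ is meant in probability.

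## 2. The procedure and its structure

**Definition 2.1** (Cross-validation with a reused pilot)**.** Fix a partition of the rows into $K$ equal folds, and compute the weights from all $n$ rows. For a set of rows $I$, let $\hat\beta^I(\zeta)$ be any global minimizer of $(2|I|)^{-1}\|y_I-X_I\beta\|^2+\zeta P(\beta)$. Write $\hat\beta(\zeta)$ for the full-sample fit, and put

$$\mathrm{CV}(\zeta)=\sum_{\text{folds }J}\|y_J-X_J\hat\beta^{J^c}(\zeta)\|^2-\|\varepsilon\|^2,\qquad \mathrm{RSS}(\zeta)=\|y-X\hat\beta(\zeta)\|^2-\|\varepsilon\|^2 .$$

Subtracting $\|\varepsilon\|^2$ does not affect the choice of $\zeta$. Let $\hat\zeta$ be any value at which CV is within 1 of its infimum over $\zeta>0$. The estimator is $\hat\beta=\hat\beta(\hat\zeta)$, with support $\hat S$. With a *cap* $m$, only those $\zeta$ compete at which every fold fit has at most $m$ nonzero coefficients. There is no cap unless one is stated.

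**Assumption 2.2.** The rows of $X$ are independent $N(0,\Sigma)$, with $\Sigma_{jj}=1$ and eigenvalues in $[1/C_0,C_0]$. The noise is $N(0,I_n)$ and independent of $X$. The quantities $K\ge2$, $s\ge1$ and $\beta_S^*$ are fixed, $p\to\infty$, and $p\le n^{C_0}$.

Put $\nu=K/(K-1)$. The next comparison is a penalized version of a familiar fact about empirical risk minimization (see Kearns and Ron, 1999).

**Proposition 2.3** (Held-out and training error)**.** *RSS is nondecreasing, and $\mathrm{CV}(\zeta)\ge\mathrm{RSS}(\zeta/\nu)$. Hence $\mathrm{CV}(\hat\zeta)<\mathrm{RSS}(\zeta_1)$ implies $\hat\zeta\le\nu\zeta_1$.*

*Proof.* Monotonicity follows by comparing the optimality inequalities at two tuning values. Let $R_I,R_J$ be the sums of squares on a training set and its held-out fold. The fold fit at $\zeta$ minimizes $R_I+2|I|\zeta P$. The full fit at $\zeta/\nu$ minimizes the same function plus $R_J$, so its value of $R_J$ is no larger. Sum over folds. □

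We work with $\theta=\sqrt n\beta$ and $u=\theta-\theta^*$. For a fold $J$ with training set $I=J^c$, put

$$G=\frac{X_I^\top X_I}{|I|},\quad a=\frac{\sqrt n}{|I|}X_I^\top\varepsilon_I,\qquad G'=\frac{X_J^\top X_J}{|J|},\quad b=\frac{\sqrt n}{|J|}X_J^\top\varepsilon_J .$$

Then CV is the average of the $K$ *fold terms* $\|u\|_{G'}^2-2b^\top u$. Let $E_T$ be the squared length of the projection of $\varepsilon_I$ on the training columns indexed by $T$, and define $E'_T$ likewise on $J$. For $u$ supported on $T$,

$$|a^\top u|\le\sqrt{\nu E_T}\,\|u\|_G,\qquad |b^\top u|\le\sqrt{KE'_T}\,\|u\|_{G'} .\tag{3}$$

The full-sample score is $\xi=a/\nu+b/K$. Statements about a training set also apply to the full sample, with $\xi$ for $a$, with 1 for $\nu$, and with held-out quantities deleted.

**Lemma 2.4** (Uniform bounds)**.** *Under Assumption 2.2, fix $\eta>0$. With probability tending to one, for every fold and every nonempty $T$, with $d=|T|$:*

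*(a) if $d\log(ep/d)\le n$, then $G_{TT}$ and $G'_{TT}$ are within $C\{d\log(ep/d)/n\}^{1/2}$ of $\Sigma_{TT}$ in operator norm;*

*(b) $E_T+E'_T\le(2+\eta)d\log(p/d)+C_\eta d$;*

*(c) if $T\supseteq S$, then $E_T-E_S$ and $E'_T-E'_S$ are at most $(2+\eta)|T\setminus S|\log p$.*

*Proof.* There are at most $(ep/d)^d$ sets of size $d$. Part (a) is the standard singular value bound for Gaussian matrices with a union bound. Given $X$, $E_T+E_T'$ is chi-squared with at most $2d$ degrees of freedom. Use $\mathbb P(\chi_k^2>k+2\sqrt{kx}+2x)\le e^{-x}$ (Laurent and Massart, 2000) with $x=(1+\eta/4)d\log(ep/d)$, and sum over $T$. Part (c) is the same argument, counting only the choices of $T\setminus S$. □

**Lemma 2.5** (A criterion for overfitting)**.** *Let $\Sigma=I$, and write $\zeta=c_n\lambda$ with $c_n$ deterministic. Suppose that, with probability tending to one, $\mathrm{CV}\le-cp$ at some fixed $\lambda$, and $f_2(\lambda)\le-\mathrm{RSS}/p\le f_1(\lambda)$ at each large fixed $\lambda$. Here $f_2>0$, and $f_1(\lambda)\to0$ as $\lambda\to\infty$. Then for some $c'>0$,*

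$$\mathbb P\big(|\hat S\setminus S|\ge c'p\ \text{ and }\ \|\hat\beta-\beta^*\|^2\ge c'p/n\big)\to1.\tag{4}$$

*Proof.* Choose $\lambda_1$ with $f_1(\lambda_1)<c/2$, and $\lambda_2>\nu\lambda_1$. Proposition 2.3 gives $-\mathrm{RSS}(\hat\zeta)\ge f_2(\lambda_2)p$. The left side is at most $2\|\xi\|\|u\|$, and $\|\xi\|^2\le2p$. It is also at most $E_{\hat S\cup S}$, to which Lemma 2.4(b) applies. □

## 3. The adaptive LASSO with a reused pilot

In Sections 3 and 4, $\Sigma=I$ and the weights are (2). Put $z_j=\sqrt n\tilde\beta_j$, $\omega_j=(|z_j|+\phi)^\gamma$ and $\lambda=\zeta n^{(1+\gamma)/2}$. A fold fit minimizes

$$\tfrac12\|u\|_G^2-a^\top u+\lambda\sum_j|\theta_j|/\omega_j .$$

Let $U=[\varepsilon,X_S]$ and $q=(1,\beta_S^*)$, so that $y=Uq$. For $j\in N$ define

$$x_j=(\mathbf a_j,\mathbf b_j)=n^{-1/2}\big(\nu U_I^\top X_{I,j},\ KU_J^\top X_{J,j}\big)\in\mathbb R^{s+1}\times\mathbb R^{s+1}.$$

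Given $U$, these are independent centered Gaussian vectors with covariance $\operatorname{diag}(\nu I,KI)+O_p(n^{-1/2})$. For $x=(\mathbf a,\mathbf b)$, let $a(x),b(x)$ be the leading coordinates of the two blocks and $\mathbf a_S,\mathbf b_S$ the remaining ones. Put

$$z(x)=q^\top(\mathbf a/\nu+\mathbf b/K),\qquad \mathcal I(x)=\|\mathbf a\|^2/\nu+\|\mathbf b\|^2/K .$$

Then $a(x_j)=a_j$ and $b(x_j)=b_j$, and for the marginal pilot $z(x_j)=z_j$. Let $e_0$ be the first coordinate vector of $\mathbb R^{s+1}$.

**Lemma 3.1** (The most likely false positive)**.** *For $\gamma>0$, the maximum $M$ of $|a(x)||z(x)|^\gamma$ on $\{\mathcal I\le1\}$ is attained only at two points $\pm x^*$. They satisfy $a^*=a(x^*)>0$ and*

$$\mathbf b^*=r_Ka^*q,\qquad \mathbf a^*=a^*\{r_Kq+(1-r_K)e_0\}$$

*for some $r_K\in(0,1)$. For the full sample, call the maximum $M_1$. The formula for $\mathbf a^*$ then holds with $r_K$ replaced by the positive root $r$ of*

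$$\|\beta^*\|^2r^2+(1+\gamma)r=\gamma .\tag{5}$$

*Proof.* If $a$ and $z$ have opposite signs, reversing the sign of $a$ increases $|z|$. So we may take $a,z>0$. There $\log a+\gamma\log z$ is concave and strictly increasing along rays. The ellipsoid is strictly convex, so the maximizer is unique. With a Lagrange multiplier $\mu>0$,

$$\mathbf b=\frac{\gamma}{\mu z}q,\qquad \mathbf a=\frac{\gamma}{\mu z}q+\frac{\nu}{\mu a}e_0,$$

which has the stated form. For the full sample, $r/(1-r)=\gamma a/z$ and $z=a(1+\|\beta^*\|^2r)$. These give (5). □

The inequality $r_K>0$ is the leak: the typical false positive has a held-out score of the same sign and order as its training score.

**Lemma 3.2** (Sparse part of the path)**.** *Use the marginal pilot, fix $\eta>0$, and put $D=pe^{-w^2/2}$. Suppose either that (i) $p=O(n)$ and $w$ is a sufficiently large constant, or that (ii) $w^2=2\vartheta\log p$ with $\vartheta\in(0,1)$ fixed and $D\le n^{1-c}$. With probability tending to one:*

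*(a) at $\lambda=Mw^{1+\gamma}$, each fold fit has at most $De^{\eta w^2}$ nonzero coefficients, and $\mathrm{CV}\le-De^{-\eta w^2}$;*

*(b) at $\lambda=M_1w^{1+\gamma}$, the full fit has at most $De^{\eta w^2}$ nonzero coefficients, and $De^{-\eta w^2}\le-\mathrm{RSS}\le De^{\eta w^2}$.*

*If $p=o(n)$, case (i) also holds for the least-squares pilot, with $q$ replaced by $e_0$. Part (b) also holds for $\gamma=0$, with $M_1=1$.*

*Proof.* Terms $o(w^2)$ refer to $w\to\infty$, taken after $n\to\infty$ in case (i).

*Scalar problem.* For $j\in N$, let $h_j$ be $a_j$ soft-thresholded at $\lambda/\omega_j$. Let $T=\{j\in N:|a_j|\ge\lambda/\omega_j-1\}$. Every $j\in T$ has $\mathcal I(x_j/w)\ge1-o(1)$. Gaussian tails therefore bound $|T|$ and $\sum_T\|x_j\|^2$ by $De^{o(w^2)}$. Here and below, we pass from expectations to sums by the law of large numbers in case (i) and by Markov's inequality in case (ii).

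On a small fixed neighborhood of $\pm x^*$, the ratio $h_j/w$ is small, while $b_j/w$ has the sign of $a_j$ and is bounded away from zero. So $h_j^2-2h_jb_j\le0$ there. Elements of $T$ outside this neighborhood have $\mathcal I(x_j/w)\ge1+c$, and together contribute at most $De^{-cw^2/3}$. For any small $\eta'>0$, a small ball around $(1+\eta')x^*$ contains at least $De^{-C\eta'w^2}$ of the points $x_j/w$, by binomial concentration. Each contributes at most $-c\eta'w^2$. Hence

$$\sum_{j\in N}(h_j^2-2h_jb_j)\le-De^{-o(w^2)} .$$

For the full sample, $h_j^2\le2h_j\xi_j-h_j^2\le\xi_j^21\{j\in T\}$. The same counts show that the sum of these terms is $De^{o(w^2)}$.

*Regression problem.* Let $\Phi(u)+\theta^*$ be the vector $\theta^*+a+(I-G)u$, soft-thresholded at the levels $\lambda/\omega_j$. Fixed points of $\Phi$ are the fits. The vector $u^0=\Phi(0)$ has $u^0_N=h$ and $u^0_S=O_p(1)$, because $\lambda/\omega_j\to0$ on $S$.

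Put $d=s+|T|+\lceil4\|u^0\|^2\rceil\le De^{o(w^2)}$. In both cases, the bound $\delta$ of Lemma 2.4(a) at size $4d$ is at most $e^{-cw^2}$. Consider the closed set of $u$ with $\|u\|\le2\|u^0\|$ and at most $d$ nonzero entries. For such $u$, at most $4\|u^0\|^2$ coordinates of $(I-G)u$ have absolute value one or more. The vector $\Phi(u)$ is supported on these coordinates together with $S\cup T$. Thus $\Phi$ maps the set into itself and is a $\delta$-contraction.

Its fixed point satisfies $\|u-u^0\|\le2\delta\|u^0\|$. It is the only minimizer, because the optimality inequalities are strict outside $d$ coordinates on which $G$ is nonsingular. By (3) and Lemma 2.4, the fold term and RSS differ from their scalar versions by at most $\delta De^{o(w^2)}+O_p(1)$. This is negligible.

*Least-squares pilot.* If $p=o(n)$, then $\|z_N-\xi_N\|=o(\sqrt p)$. At fixed $w$ this does not change the limits of the empirical averages above. □

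**Theorem 3.3** (Overfitting)**.** *Under Assumption 2.2 with $\Sigma=I$, let $\gamma>0$ and $\phi\ge0$. Use the marginal pilot with $p=O(n)$, or the least-squares pilot with $p=o(n)$. Then the cross-validated adaptive LASSO satisfies (4).*

*Proof.* Case (i) of Lemma 3.2 verifies the hypotheses of Lemma 2.5. □

The failure is due to tuning alone. With the marginal pilot and $\lambda=(\log n)^{1+\gamma}$, the set $T$ above is empty, and the same contraction gives support $S$ and error $O_p(n^{-1/2})$. The next two results examine two natural remedies.

**Proposition 3.4** (A cap does not suffice)**.** *Under Assumption 2.2 with $\Sigma=I$, use the marginal pilot with $\gamma>1$, and a cap $m\le n$ with $p\le m^K$. For some $c>0$, the adaptive LASSO has $|\hat S|\ge p^c$ with probability tending to one.*

*Proof.* Since $\gamma>1$, we can choose $\vartheta,\vartheta_1,\vartheta_2$ with

$$1-1/K<\vartheta<\vartheta_1,\qquad \nu^{2/(1+\gamma)}\vartheta_1<\vartheta_2<1 .$$

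By Lemma 3.2(a), the level corresponding to $\vartheta$ respects the cap, so $\mathrm{CV}(\hat\zeta)\le-p^{1-\vartheta-o(1)}$. Part (b) at $\vartheta_1$ and Proposition 2.3 give $\hat\lambda<M_1(2\vartheta_2\log p)^{(1+\gamma)/2}$. Part (b) at $\vartheta_2$ then gives $-\mathrm{RSS}(\hat\zeta)\ge p^{1-\vartheta_2-o(1)}$. Apply Lemma 2.4(b). □

**Proposition 3.5** (LASSO pilot)**.** *Under Assumption 2.2 with $\Sigma=I$, let the pilot be the LASSO with parameter $(2\vartheta\log p/n)^{1/2}$, where $\vartheta\in(0,1)$ and $p^{1-\vartheta}\le n^{1-c}$. Let $\phi=0$ and $\gamma>0$. The pilot has $p^{1-\vartheta+o_p(1)}$ false positives, and the cross-validated adaptive LASSO keeps a fraction $1-o_p(1)$ of them.*

*Proof.* Let $T$ be the pilot's support, $d=|T|$ and $w^2=2\vartheta\log p$. Lemma 3.2(b) with $\gamma=0$, its proof, and Lemma 2.4(b) give $T\supseteq S$ and $d=p^{1-\vartheta+o(1)}$. By the pilot's optimality conditions and Lemma 2.4, $\xi_T$ is within $o(w\sqrt d)$ of a vector whose irrelevant entries are all at least $w$ in absolute value. Lemma 2.4 also gives

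$$\|\xi_T\|^2+\frac{\|a_T-b_T\|^2}{\nu K}=\frac{\|a_T\|^2}\nu+\frac{\|b_T\|^2}K\le(1+o(1))dw^2 .$$

So $a_T$ and $b_T$ are within $o(w\sqrt d)$ of $\xi_T$. As $\zeta\downarrow0$ the fits tend to least squares on $T$, where both CV and RSS equal $-(1+o(1))dw^2$. By Proposition 2.3, the fitted values at $\hat\zeta/\nu$ are within $o(w\sqrt d)$ of the least-squares fitted values $\bar y$.

This difference of fitted values is the projection of $\bar y$ on $\zeta\mathcal C$, for a fixed closed convex set $\mathcal C$. Its norm divided by $\zeta$ is the norm of the minimizer of $\zeta\|v\|^2/2-v^\top\bar y$ on $\mathcal C$, which is nonincreasing in $\zeta$. So the difference at $\hat\zeta$ is also $o(w\sqrt d)$. Hence $\|u_T-\xi_T\|=o(w\sqrt d)$, and only $o(d)$ coefficients vanish. □

## 4. High dimensions

**Theorem 4.1** (The limit of the adaptive LASSO)**.** *Under Assumption 2.2 with $\Sigma=I$ and $p/n\to\infty$, use the marginal pilot with any $\gamma>0$ and $\phi\ge0$. With $r\in(0,1)$ given by (5), the cross-validated adaptive LASSO satisfies, in probability,*

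$$\|y-X\hat\beta\|^2/n\to0,\qquad\|\hat\beta-(1-r)\beta^*\|\to0 .$$

The limit does not depend on $K$. For $\gamma=1$ and $\|\beta^*\|=1$, every relevant coefficient loses the fraction $r=\sqrt2-1$ of its value.

*Proof.* Put $L^2=2\log(p/n)$. Fix a training set and write $\lambda=vML^{1+\gamma}$; for the full sample, use $M_1$. To each $\beta$ attach the measure

$$\mu=\frac Ln\sum_{j\in N}|\theta_j|\,\delta_{\operatorname{sign}(\theta_j)x_j/L},\qquad(\bar{\mathbf a},\bar{\mathbf b})=\int x\,d\mu ,$$

and let $\bar a$ be the leading coordinate of $\bar{\mathbf a}$. We write $\mu(A)$ for the mass carried by a set $A$ of indices. Projecting on the columns of $U_I$ shows that the mean squared training residual is

$$\mathcal R(\beta)=\|q-(0,\beta_S)-W^{-1}\bar{\mathbf a}\|_W^2+\|B\beta_N\|^2 .\tag{6}$$

Here $W=U_I^\top U_I/|I|\to I$, and $\sqrt{|I|}\,B$ is a standard Gaussian matrix with $|I|-s-1$ rows, independent of $U$ and the $x_j$. The held-out error has the same form, with $\bar{\mathbf b}$ and a matrix $B'$ that is independent of the fold fit. The objective is $\mathcal R/2+v\Pi$, where

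$$\Pi(\beta)=\int\frac{M\,d\mu(x)}{(|z(x)|+\phi/L)^\gamma}+\Pi_S,\qquad0\le\Pi_S\le n^{-1/2}\|\beta_S\|_1 .$$

*Step 1: test vectors.* Every fixed neighborhood of $x^*$ contains at least $n$ of the points $x_j/L$. For $\alpha\in[0,1]$, put $\theta_j=\alpha/(La^*)$ on the $n$ nearest points. Choose $\beta_S$ to cancel the last $s$ coordinates in (6). Since $\|\beta_N\|=O(1/L)$, the resulting vector $\beta^\alpha$ has

$$\mathcal R(\beta^\alpha)=(1-\alpha)^2+o(1),\qquad\Pi(\beta^\alpha)=\alpha+o(1).$$

*Step 2: a norm bound.* Let $A\subseteq N$ be determined by the $x_j$. For all $\beta$,

$$\|\beta_N\|\le C\|B\beta_N\|+CL^{-1}\sqrt{\log(2+|A|/n)}\,\mu(A)+C\mu(A^c).\tag{7}$$

To see this, let $\varpi_j=C_1\sqrt{\log(2+|A|/n)}$ on $A$ and $\varpi_j=C_1L$ elsewhere, with $C_1$ large. The unit vectors with $\sum\varpi_j|\beta_j|\le\sqrt n/20$ have Gaussian width at most

$$\sqrt n/20+\Big\{\sum_j\mathbb E(|Z|-\varpi_j)_+^2\Big\}^{1/2}\le\sqrt n/10,\qquad Z\sim N(0,1).$$

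Gordon's (1988) theorem says that a standard Gaussian matrix with $k$ rows has image norm at least $\sqrt{k-1}-\text{width}-x$ on such a set, except with probability $e^{-x^2/2}$. So $\|B\beta_N\|\ge c\|\beta_N\|$ on the corresponding cone. Outside the cone, the last two terms of (7) suffice.

*Step 3: rigidity.* We claim that, uniformly over $\beta$ with $\mathcal R+\Pi$ bounded, $\bar{\mathbf a}$ is bounded and $\Pi\ge|\bar a|-o(1)$. Moreover,

$$\Pi\le\bar a+o(1),\ \ B\beta_N=o(1)\quad\Longrightarrow\quad(\bar{\mathbf a},\bar{\mathbf b})=\frac{\bar a}{a^*}x^*+o(1),\ \ \|\beta_N\|=o(1).\tag{8}$$

Let $O=\{j:\mathcal I(x_j/L)>1+1/L\}$. Gaussian tails give $\sum_O\|x_j\|^2\le nL^Ce^{-L/2}=o(n)$. By Cauchy–Schwarz, $O$ contributes $o(\|\beta_N\|)$ to the mass and first moment of $\mu$. Off $O$, $z$ is bounded, so $\mu(O^c)\le C\Pi$. Then (7) with $A=\emptyset$ bounds $\|\beta_N\|$, and $O$ is negligible.

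Off $O$, Lemma 3.1 shows that the integrand of $\Pi$ is at least $|a(x)|-o(1)$. It exceeds $a(x)$ by a constant $c_\eta>0$ when $\|x-x^*\|>\eta$. This proves the inequality for $\Pi$. Under the hypothesis of (8), it also shows that $\mu$ concentrates at $x^*$. Now let $A$ index the points $x_j/L$ within $\eta$ of $\pm x^*$. Then $|A|\le ne^{C\eta L^2}$, so (7) gives $\|\beta_N\|\le C\sqrt\eta+o(1)$. Let $\eta\to0$.

*Step 4: the cross-validation curve.* Let $v$ range over a compact subset of $(0,\infty)$. By Step 1, the minimum objective is at most $\min_\alpha\{(1-\alpha)^2/2+v|\alpha|\}+o(1)$. By (6) and Step 3, it equals

$$\tfrac12(1-\bar a)^2+v|\bar a|+v(\Pi-|\bar a|)+\tfrac12\|\beta^*_S-\beta_S-\bar{\mathbf a}_S\|^2+\tfrac12\|B\beta_N\|^2+o(1).$$

The last three displayed terms before the remainder are each at least $-o(1)$. Hence they all vanish in the limit, $\bar a=(1-v)_++o(1)$, and (8) applies. Since $\mathbf b^*_S=\mathbf a^*_S$ and $b(x^*)=r_Ka^*$, the held-out version of (6) gives

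$$1+\mathrm{CV}/n\ge\{1-r_K(1-v)_+\}^2-o(1)$$

uniformly. Equality holds at each fixed $v$, because $B'$ is independent of the fit and $\|\beta_N\|=o(1)$.

The same analysis of the full sample at its level $v=1$ gives $\mathrm{RSS}=o(n)$. By Proposition 2.3, $\mathrm{CV}\ge-o(n)$ for all $v$ above a constant. The limiting curve is strictly increasing on $(0,1)$, so $\hat v\to0$.

*Step 5: the end of the path.* Work with the full sample. Comparison with $\beta^1$ gives $\mathcal R(\hat\beta)\to0$. It remains to bound $\Pi(\hat\beta)$, however fast $\hat v$ tends to zero.

We use a variant of Gluskin's (1989) inradius bound: for every unit vector $e$, some $j\in N$ has $|z_j|\ge L/2$ and $|X_j^\top e|\ge L/4$. Given $y$ and a fixed $e$, Šidák's inequality shows that $|z_j|$ and $|X_j^\top e|$ both exceed $L/2$ with probability at least $(n/p)^{0.6}$. So at least $n$ indices have both properties, except with probability $\exp\{-cn(p/n)^{0.4}\}$. Take a union bound over a $\sqrt{n/p}$-net of size at most $(3\sqrt{p/n})^n$. Since $\|X\|^2\le Cp$, moving to the nearest net point changes fewer than $n$ coordinates of $X^\top e$ by $L/4$ or more. This proves the bound.

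Put $\hat e=(y-X\hat\beta)/\sqrt n$. The optimality conditions $|X_j^\top\hat e|\le\hat\lambda/\omega_j$ now give $\|\hat e\|\le C\hat v$. The subgradient inequality gives

$$\hat v\,\Pi(\hat\beta)\le\hat v\,\Pi(\beta^1)+\|\hat e\|\,\mathcal R(\beta^1)^{1/2},$$

so $\Pi(\hat\beta)\le1+o(1)$. By (6), $\bar a\to1$, $B\hat\beta_N\to0$ and $\hat\beta_S=\beta^*_S-\bar{\mathbf a}_S+o(1)$. By (8) and Lemma 3.1, $\|\hat\beta_N\|\to0$ and $\bar{\mathbf a}_S\to r\beta_S^*$. □

## 5. Tolerance of the log penalty

The weights may now be any functions of the whole data set and the fold assignment. We ask only that, for constants $\chi>0$ and $\rho\ge1$, with probability tending to one,

$$n^{-1/2-\rho\chi}\le\tau_j\le n^{-1/2-\chi}\quad(j\in N),\qquad\tau_j\ge\exp(-n^{1/3})\quad(j\in S).\tag{W}$$

Put

$$\rho_K=1+\frac1{4(K-1)},\qquad H=\chi\log n,\qquad H_j=-\log(\sqrt n\,\tau_j),\qquad t=2n\zeta H .$$

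Thus $H\le H_j\le\rho H$ on $N$. A fold fit minimizes $\|u\|_G^2-2a^\top u+\sum_j\pi_j(|\theta_j|)$, where $\pi_j(x)=2n\zeta\log(1+e^{H_j}x)$. Let $F$ be its set of false positives, $T=S\cup F$, and $g=a-Gu$. Comparison with $\theta^*$ and (3) give

$$\big(\|u\|_G-\sqrt{\nu E_T}\big)^2+\sum_{j\in F}\pi_j(|u_j|)\le\nu E_T+\Delta,\qquad\Delta=\sum_{j\in S}\{\pi_j(|\theta_j^*|)-\pi_j(|\theta_j|)\}.\tag{9}$$

Call a tuning sequence *light* if $\pi_j(|\theta_j^*|)=o(\sqrt n)$ on $S$. Concavity then gives $\Delta\le o(1)\|u\|$, and $g_S=o(1)$ whenever $\|u\|=o(\sqrt n)$. Under (W), every $t=O(\log p)$ is light.

**Lemma 5.1** (Coordinate bounds)**.** *Suppose (W) holds and $G_{jj}\le2$. Let $j\in N$.*

*(a) If $u_j\ne0$, then*

$$|g_j|\le\sqrt{t/H},\qquad G_{jj}u_j^2+\frac tH\ \ge\ \pi_j(|u_j|)\ \ge\ \frac tH\Big(H_j+\frac12\log\frac t{4H}\Big).$$

*In particular, for $t\ge1$ and large $n$, $\pi_j(|u_j|)\ge(1-o(1))t$ and $u_j^2\ge t/3$.*

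*(b) For every $x>0$, $2x|g_j|\le G_{jj}x^2+\pi_j(x)$.*

*Proof.* The second-order condition gives $e^{-H_j}+|u_j|\ge\sqrt{t/(4H)}$. This bounds $\pi_j$ from below and $2|g_j|=\pi_j'(|u_j|)$ from above. Setting $u_j$ to zero cannot reduce the objective, and $2g_ju_j\le t/H$; this gives the remaining inequality. For (b), move the coordinate by $\pm x$ and use subadditivity of $\pi_j$. □

**Lemma 5.2** (Moderate dimension)**.** *Let $\Sigma=I$ and $p=o(n)$, and put $v_j=u_j+g_j/G_{jj}$. At light tuning values, for any weights:*

*(a) $\|v-a\|=o_p(\sqrt p)$, and the fold term is $\sum_N(u_j^2-2u_jb_j)+o_p(p)$;*

*(b) for $j\in N$, $u_j$ minimizes $G_{jj}(x-v_j)^2+\pi_j(|x|)$.*

*Under (W), uniformly over bounded $t$ and $j\in N$, either $u_j=0$ and $v_j^2\le tH_j/H+o_p(1)$, or $u_j=v_j+o_p(1)$ and $v_j^2\ge tH_j/H-o_p(1)$.*

*Proof.* By Lemma 2.4, $G$ and $G'$ tend to $I$ in operator norm, and (9) gives $\|u\|=O(\sqrt p)$. Together with $g_S=o(1)$, this proves (a). Part (b) is coordinatewise optimality. The last claim follows from Lemma 5.1, taking $x=\sqrt{tH_j/H}+H^{-1/4}$ in its part (b). □

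By (a), the empirical law of $(v_j,b_j)$ converges, with its second moments, to $N(0,\nu)\otimes N(0,K)$. We may therefore take limits of averages of almost everywhere continuous functions of quadratic growth.

**Theorem 5.3** (L-PASSO tolerates a reused pilot)**.** *Under Assumption 2.2, let (W) hold with $\rho<\rho_K$. Suppose either that*

*(i) there is a cap $m\ge s$ with $m=o(p)$ and $m\log(p/m)=o(n)$; or that*

*(ii) there is no cap, $\Sigma=I$ and $p=o(n)$.*

*Then cross-validated L-PASSO satisfies $\mathbb P(\hat S=S)\to1$ and $\|\hat\beta-\beta^*\|=O_p(n^{-1/2})$.*

*Proof.* Fix a small $\eta>0$ and put $t_*=2(1+\eta)\log p$. For each competing fold fit, write $d=|T|$ and $\ell=\log(p/d)$. In both cases the bound in Lemma 2.4(a) is $o(1)$ on sets of size $O(d)$. Steps 1 to 3 show that all fold terms tend to infinity, uniformly over competing $t\le t_*$.

*Step 1: the fit is large.* Fix a large constant $k$, and then a small $\epsilon_0>0$. We claim that for every $d\le\epsilon_0p$, at least $kd$ irrelevant variables have

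$$a_j^2\ge2\nu(1-\eta)\log(p/d).\tag{10}$$

Given $\varepsilon$, $a$ is Gaussian with covariance $(\nu+o(1))\Sigma$. So the count has mean at least $d(p/d)^{\eta/2}$. Its variance is at most $C_0$ times its mean: expand the indicator in Hermite polynomials, and use that every entrywise power of $\Sigma$ has operator norm at most $\|\Sigma\|$. Chebyshev's inequality, summed over dyadic $d$, proves the claim.

Take a fit with $t\le t_*$ and $d\le\epsilon_0p$. By (9) and Lemma 2.4(b), $\|u\|^2\le CE_T+o(1)\le Cd\ell$. Put $x^2=2\nu(1-2\eta)\ell$, and suppose that $\rho t<x^2$. Lemma 5.1(b) then gives $|g_j|\le(1+o(1))x$ on $N$. So $|(Gu)_j|\ge c_\eta\sqrt\ell$ at $kd$ indices satisfying (10), and

$$c_\eta^2kd\ell\le C\|u\|^2\le Cd\ell .$$

The constant $C$ does not depend on $k$, so this is false for large $k$. Therefore

$$\rho t\ge2\nu(1-2\eta)\ell .\tag{11}$$

In particular $t\ge1$. Since $\rho<\nu$ and $t\le t_*$, we also have $d\ge p^c$.

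*Step 2: little entropy is left to leak.* By (9), Lemma 5.1(a) and (11),

$$E_T\ge(1-o(1))\frac{td}\nu\ge(1-3\eta)\frac{2d\ell}\rho .$$

Lemma 2.4(b) bounds $E_T+E_T'$ by $(2+2\eta)d\ell$ when $\epsilon_0$ is small. That bound holds for all sets, however they were chosen. Hence

$$E'_T/E_T\le\rho-1+O(\eta).$$

By Lemma 5.1(a), $\|g_T\|=o(\sqrt{td})$. So $u$ is within $o(\sqrt{E_T})$ of the least-squares solution on $T$, and $\|u\|_{G'}^2=(1+o(1))\nu E_T$. By (3), the fold term is at least

$$\nu E_T\Big\{1-2\sqrt{(K-1)(\rho-1+O(\eta))}-o(1)\Big\}.$$

Because $\rho<\rho_K$, this exceeds $cp^c$ for small $\eta$.

*Step 3: dense fits.* Fits with $d>\epsilon_0p$ compete only in case (ii). For them (9) forces $t\le C$. By Lemma 5.2, the fold term divided by $p$ is at least

$$\mathbb E[V^2;\,V^2>\rho t]-\mathbb E[(2VZ-V^2)_+;\,t\le V^2\le\rho t]-o(1),\tag{12}$$

where $V\sim N(0,\nu)$ and $Z\sim N(0,K)$ are independent. This decreases in $\rho$, so take $\rho=\rho_K$. Put $w^2=\rho_Kt/\nu$, and let $\varphi$ be the standard normal density. The first expectation is $2\nu\{w\varphi(w)+\int_w^\infty\varphi\}$. Using $\int_x^\infty(y-x)\varphi(y)\,dy\le\varphi(x)$ for $x\ge0$, the second is at most

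$$\frac{4\nu\sqrt{K-1}}{\sqrt{2\pi}}\int_{w/\sqrt{\rho_K}}^wx\,\varphi(\sqrt{\rho_K}\,x)\,dx\le\frac{4\nu\sqrt{K-1}}{\sqrt{2\pi}}\,\varphi(w)\big(1-e^{-w^2/(8K-8)}\big)\le\frac{\nu w\varphi(w)}{\sqrt\pi}.$$

The last step uses $1-e^{-x}\le\sqrt x$. So (12) is bounded below by a positive constant for $t\le C$.

*Step 4: recovery at higher levels.* Consider a training set or the full sample, at a possibly random level satisfying

$$t\ge2\nu(1+\eta)\log p,\qquad\max_{j\in S}\pi_j'(|\theta_j^*|)=O_p(1),\tag{13}$$

where $\nu=1$ for the full sample. We claim that the fit has support $S$ and $\|u\|=O_p(1)$. By (9) and Lemmas 2.4(c) and 5.1(a),

$$\|u\|_G^2+|F|\log p\le C\Delta_++O_p(1).\tag{14}$$

The inequality $\log(1+x)\le\frac x{1+x}\{1+\log(1+x)\}$ and (W) give $\Delta\le\sum_S\pi_j(|\theta_j^*|)=O_p(n^{5/6})$. So Lemma 2.4(a) applies to $T$, and $\|u\|=o(\sqrt n)$. The slopes on $S$ are then $O_p(1)$ between $\theta^*$ and $\theta$, so $\Delta_+=O_p(\|u\|)$. Now (14) gives $\|u\|^2+|F|\log p=O_p(1)$, which proves the claim.

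*Step 5: the selected level.* Let $t_1=C_1\log p$ with $C_1$ large. It satisfies (13) in every fold. So it respects the cap and has $\mathrm{CV}=O_p(1)$. By Steps 1 to 3, $\hat t>t_*$. If $\hat t\le t_1$, then (13) holds for the full sample.

Suppose instead that $\hat t>t_1$. Each fold fit has $\|u\|^2\ge\hat t|F|/3$, so Lemma 2.4(c) gives $E_T'\le O_p(1)+9\|u\|^2/C_1$. By (3), each fold term is at least $c\|u\|^2-O_p(1)$. Since $\mathrm{CV}(\hat\zeta)\le O_p(1)$, all fold errors are $O_p(1)$. Stationarity on $S$ then bounds the slopes in (13). These slopes are the same for the full sample, so Step 4 applies again. □

**Corollary 5.4** (Ordinary pilots)**.** *In either setting of Theorem 5.3, use the weights (2) with $\phi>0$ and $\gamma>1$. Its conclusion holds for every pilot with*

$$\max_{j\in N}|\tilde\beta_j|=O_p(n^{-1/2+\kappa})\quad\text{for some}\quad0\le\kappa<\frac{\gamma-1}{2\gamma(4K-3)} .$$

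*Nothing is required of the pilot on $S$.*

*Proof.* On $N$, $H_j/\log n$ lies between $(\gamma-1)/2-\gamma\kappa-o(1)$ and $(\gamma-1)/2+o(1)$. The ratio of the two limits is below $\rho_K$. The floor gives (W) on $S$. □

This covers the least-squares pilot when $p\le n/2$, the marginal pilot when $\Sigma_{NS}=0$, and any pilot with the usual LASSO rate $\sqrt{\log p/n}$. In particular, take $\gamma>1$, $\phi>0$, and either the setting of Theorem 3.3 with $p=o(n)$ or that of Proposition 3.4 with a cap as in (i). With the same weights and the same tuning rule, the adaptive LASSO has polynomially many false positives in $p$, and L-PASSO has none.

**Proposition 5.5** (Sharpness)**.** *Under Assumption 2.2, let $\Sigma=I$ and $p=o(n)$.*

*(a) For every $\chi>0$ and $\rho>\rho_K$, there are weights satisfying (W) for which cross-validated L-PASSO satisfies (4).*

*(b) With the least-squares pilot, $\phi\ge0$ and $0<\gamma\le1$, cross-validated L-PASSO satisfies (4).*

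*Proof.* (a) Let $b_j^{(1)},\dots,b_j^{(K)}$ be the held-out scores of variable $j$. In the limit they are independent $N(0,K)$, and each training score is the average of the other $K-1$. Fix a small $\eta>0$ and a large $t$. Let $\mathcal B$ be a small ball around

$$(1+\eta)\big(\tfrac12+\eta,1,\dots,1\big).$$

For $j\in N$, put $H_j=H$ if $(b_j^{(k)})_k\in\sqrt t\,\mathcal B$, and $H_j=\rho H$ otherwise. Put $\tau_j=1$ on $S$.

By Lemma 5.2, the limit of $\mathrm{CV}/p$ at level $t$ is that of hard thresholding. A variable in the first group enters only in the first fold, where its held-out score exceeds half its training score. It contributes at most $-ct$. The fraction of such variables is at least

$$\exp\Big\{-\frac t2\Big(1-\frac3{4K}+C\eta\Big)\Big\}.$$

The other variables contribute at most $Ct\,e^{-\rho t/(2\nu)}$ on average. Since $\rho/\nu>\rho_K/\nu=1-3/(4K)$, the limit is negative for small $\eta$ and large $t$. At any fixed level $t'$, $-\mathrm{RSS}/p$ lies asymptotically between $\mathbb E[Z^2;Z^2>\rho t']$ and $\mathbb E[Z^2;Z^2>t']$, with $Z$ standard normal. Lemma 2.5 applies.

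(b) If $\gamma<1$, fix $\lambda=\zeta n^{(1+\gamma)/2}$. This level is light, and the scalar rule in Lemma 5.2(b) converges to soft thresholding at $\lambda/\omega_j$. So $\mathrm{CV}/p$ and $\mathrm{RSS}/p$ have the same limits as in Theorem 3.3.

If $\gamma=1$, fix $n\zeta=w^2$, which is also light. By Lemma 5.2, $\mathrm{CV}/p\to\mathbb E(h^2-2hb)$. Here $a\sim N(0,\nu)$ and $b\sim N(0,K)$ are independent, $z=a/\nu+b/K$, and $h$ minimizes

$$\tfrac12(x-a)^2+w^2\log\{1+|x|/(|z|+\phi)\}.$$

Divide all variables by $w$ and let $w\to\infty$. The selection region becomes $\{|a|\ge V(|z|)\}$, where

$$V(z)=\min_{x\ge0}\{x/2+x^{-1}\log(1+x/z)\}$$

and the expression in braces is $1/z$ at $x=0$. The minimizing $x$ is the size with which a variable enters.

Consider a point of this region that minimizes $a^2/\nu+b^2/K$. As in Lemma 3.1, we may take $a,z>0$. Let $x$ attain $V(z)$, and put $\kappa=1/\{z(z+x)\}$. Holding $x$ fixed, the Lagrange conditions give

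$$a=\mu(\nu+\kappa),\qquad b=\mu\kappa,\qquad z=\mu(1+\kappa),\qquad\mu>0 .$$

Optimality of $x$ gives $a=x+1/(z+x)=x+\kappa z$, so $x=\mu(\nu-\kappa^2)$. If $x>0$, the inequality $a\le1/z$ gives $\kappa\ge1$. Since $\nu\le2$, we obtain $0\le x\le b$ and $b>0$ in all cases.

Thus $h^2-2hb\le0$ near every such point, strictly so where $h\ne0$. The rest of the selection region has a strictly larger Gaussian exponent. As in the scalar step of Lemma 3.2, $\mathbb E(h^2-2hb)<0$ for large $w$. The limit of $\mathrm{RSS}/p$ is negative for each $w$ and tends to zero as $w\to\infty$. Lemma 2.5 applies. □

## 6. Discussion

**Relation to pilot tolerance.** Ghosh, Gupta and Ghosh (2026) show that the logarithm protects a relevant variable from a pilot that underrates it. Theorem 5.3 shows that it also protects cross-validation from a pilot that has seen the held-out data. Two features of the penalty are used. False positives enter at full size, and a polynomial change in a weight changes the price of entry by only a constant factor. The first feature requires weights well below $n^{-1/2}$, which explains the condition $\gamma>1$. The floor keeps the weights inside the window. For the adaptive LASSO, Sections 3 and 4 give a theoretical reason to follow the existing advice of recomputing the pilot in every fold.

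**Limitations.** The designs and noise are Gaussian, and $s$ and $K$ are fixed. The negative results assume independent predictors, and Theorem 4.1 lets cross-validation search the whole path. Theorem 5.3 concerns global minimizers, which may be hard to compute. It assumes a cap except for independent predictors with $p=o(n)$, and it does not cover zero weights on irrelevant variables. Sharpness is proved only in that uncapped setting, and the boundary case $\rho=\rho_K$ is open. All results are asymptotic, and we report no simulations. Since the approximations in Sections 4 and 5 improve only logarithmically, the limits may be approached slowly.
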